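\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Pt\'ak's rate of convergence and the worst-case behavior of the Newton iteration for the matrix square root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Using Pt\'ak's nondiscrete induction, Liesen obtained an a priori error bound for the Newton iteration for the matrix square root under a restrictive condition on the initial matrix. For invertible initial matrices that commute with the given matrix, we replace this condition by one that is necessary and sufficient for convergence. It involves two parameters, which measure the smallest singular value along the first Newton direction. We prove that Pt\'ak's estimate then holds in the spectral norm up to an explicit factor that does not depend on the matrix size. The resulting bound describes a phase of stagnation, a linear phase and, for invertible matrices, a quadratic phase. In a parameter range that contains all three phases we show that it equals the worst-case error up to an absolute factor and four iteration steps. For invertible matrices we also derive a bound that needs only the length of the first step and one parameter, and that exceeds the worst-case error for these data by a factor less than $4.6$ in every step $k\geq 1$.
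\end{abstract}

\section{Introduction}
In the 1970s, Vlastimil Pt\'ak proposed to measure the speed of an iterative process by a function, so that a single estimate can cover both the first steps and the asymptotic regime~\cite{Pta77}. For Newton's method his nondiscrete induction produces a rate of convergence $\omega$ and an error estimate $\sigma(\omega^{(k)}(t_0))$ that some problems attain in every step~\cite{PotPta84,Pta76}. Liesen~\cite{Lie16} brought this approach to numerical linear algebra. For $A\in{\mathbb C}^{n\times n}$ he studied the square root iteration
\begin{align}
&X_0\ \mbox{is invertible and}\ X_0A=AX_0,\label{eqn:it1}\\
&X_{k+1}=\tfrac12(X_k+X_k^{-1}A),\quad k=0,1,2,\dots\,.\label{eqn:it2}
\end{align}
With the spectral norm and $t_0\equiv\|X_1-X_0\|$, he showed that Pt\'ak's estimate holds whenever $\sigma_{\min}(X_0)\geq 2t_0$; see Theorem~\ref{thm:Lie} below. He also observed that many convergent iterations violate this assumption. One of them, for the Frank matrix, begins by stagnating. He therefore asked for weaker conditions on $X_0$, and for a rate of convergence that can describe stagnation.

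Several other results on (\ref{eqn:it1})--(\ref{eqn:it2}) are known. Convergence under spectral conditions is classical; see~\cite[Theorem~6.9]{Hig08} and, for singular $A$,~\cite{Guo10}. The error formulas in that theory contain the unknown square root. For $X_0=I$ and $\|I-A\|<1$ the error is at most $\|I-A\|^{2^k}$; see~\cite{Guo10} and~\cite[Theorem~8]{GuoLu18}. Blecher and Wang~\cite[Theorem~4.4]{BleWan16} proved a bound of order $2^{-k}$ for large $k$ when $X_0=I$ and the numerical range of $A$ lies in a sector of half-angle less than $\pi$. For the related sign function iteration, Banks et al.~\cite[Section~4]{BGKS23} obtained nonasymptotic bounds when a pseudospectrum lies in a pair of Apollonian discs. We are not aware of an a priori bound that covers all convergent iterations (\ref{eqn:it1})--(\ref{eqn:it2}) and comes with matching lower bounds.

We will assume only that, for some $\gamma\geq0$ and $\kappa>0$,
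\begin{equation}\label{eqn:H}
\sigma_{\min}\bigl(X_1+x(X_1-X_0)\bigr)\geq
\max\Bigl\{\gamma(1-x^2)^{1/2},\ \frac{t_0}{\kappa}(1-x^2)\Bigr\},\quad -1<x<1.
\end{equation}
Such numbers exist if and only if the iteration converges, and Liesen's assumption implies (\ref{eqn:H}) with $\kappa=2$. This paper has three aims. The first is to prove that (\ref{eqn:H}) implies
$$\|X_*-X_k\|\leq\min\bigl\{2\kappa t_0,\ 9(\kappa+2)^2\sigma(\omega^{(k)}(t_0))\bigr\},\quad k\geq1,$$
where $X_*$ is the limit and $\omega$, $\sigma$ are Pt\'ak's functions with parameter $\gamma$. The second is to prove that for $\gamma>0$ we also have
$$\|X_*-X_k\|\leq\Bigl(1+\frac4\pi\Bigr)\frac{t_0^2}{\gamma}\,q^{2^k-2},\quad k\geq 1,\qquad
q\equiv\frac{t_0}{\gamma+(t_0^2+\gamma^2)^{1/2}}.$$
The third is to show that these bounds describe the worst case over all matrix sizes. The second bound becomes false for every $t_0$, $\gamma$ and $k$ if $1+4/\pi$ is replaced by a number less than $1/2$. For $\kappa\geq2$ and $\gamma\leq t_0/\kappa$, the first bound is optimal up to an absolute factor and four steps.

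Two of our tools come from earlier work. The link between the iteration, palindromic matrix polynomials and Gauss--Chebyshev quadrature is due to Meini and Iannazzo~\cite{Ian12,IanMei11,Mei04}. The idea of turning a resolvent bound into a decay estimate by weighted $L^2$ inequalities is taken from the work of Helffer and Sj\"ostrand~\cite{HelSjo10,HelSjo21} and Wei~\cite{Wei21} on semigroups. Our Lemma~\ref{lem:weights} is a discrete inequality of this kind, adapted to the weight $(1-x^2)^{1/2}$.

Section~\ref{sec:rate} recalls Pt\'ak's rate and represents the error. In Section~\ref{sec:conv} we derive the convergence theorem, and in Section~\ref{sec:sharp} we study its sharpness and give examples. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Pt\'ak's rate of convergence and the Newton iteration}\label{sec:rate}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $N\equiv2^k$. We assume $t_0>0$, since otherwise $X_0^2=A$. The iteration is called {\em meaningful} when all $X_k$ are invertible.

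A function $\omega$ mapping an interval $(0,\tau)$ into itself is a {\em rate of convergence} if the series $\sigma(t)\equiv\sum_{k\geq0}\omega^{(k)}(t)$ of its iterates converges for all $t\in(0,\tau)$. Pt\'ak's rate~\cite{Pta76} on $(0,\infty)$ depends on a parameter $\gamma\geq0$:
\begin{equation}\label{eqn:rate}
\omega(t)=\frac{t^2}{2(t^2+\gamma^2)^{1/2}},\qquad \sigma(t)=t-\gamma+(t^2+\gamma^2)^{1/2}.
\end{equation}
We write
$$s\equiv\gamma/t_0\equiv\sinh\eta,\qquad\mbox{so that}\quad q=e^{-\eta}\quad\mbox{and}\quad 2sq=1-q^2.$$
For $\gamma>0$ we have $\omega(\gamma/\sinh y)=\gamma/\sinh 2y$ and $\sigma(\gamma/\sinh y)=2\gamma/(e^y-1)$. Hence
\begin{equation}\label{eqn:closed}
\sigma(\omega^{(k)}(t_0))=\frac{2t_0s}{e^{N\eta}-1}\quad(\gamma>0),\qquad
\sigma(\omega^{(k)}(t_0))=\frac{2t_0}{N}\quad(\gamma=0).
\end{equation}
This quantity never exceeds $2t_0/N$, and it is at least $t_0/N$ when $N\eta\leq1$. The result that we want to improve reads as follows; see~\cite[Theorem~4.1]{Lie16}.

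\medskip
\begin{theorem}\label{thm:Lie}
If $\sigma_{\min}(X_0)\geq2t_0$, then (\ref{eqn:it1})--(\ref{eqn:it2}) is meaningful and converges to a square root $X_*$ of $A$. With $\gamma=\gamma_0\equiv\sigma_{\min}^{1/2}(X_0)(\sigma_{\min}(X_0)-2t_0)^{1/2}$ in (\ref{eqn:rate}), we have $\|X_*-X_k\|\leq\sigma(\omega^{(k)}(t_0))$ for all $k\geq0$.
\end{theorem}

\medskip
To go beyond this theorem we need two representations of the error. Let
$$Q\equiv X_0-X_1,\qquad M\equiv X_0^{-2}A,\qquad
L(x)\equiv X_1-xQ=\tfrac12X_0\bigl((1-x)I+(1+x)M\bigr).$$
These matrices commute, and $L(x)$ is the matrix in (\ref{eqn:H}). Suppose that $M$ has no negative real eigenvalue. Then $L(x)$ is invertible for $|x|<1$, and we define
$$F(\theta)\equiv\sin\theta\;QL(\cos\theta)^{-1},\qquad H(\theta)\equiv\sin\theta\;F(\theta),\qquad 0<\theta<\pi.$$

First let $A$ be invertible. With the principal square root $M^{1/2}$ put
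$$X_*\equiv X_0M^{1/2},\qquad C\equiv(I-M^{1/2})(I+M^{1/2})^{-1}.$$
Then $X_*^2=A$, the spectral radius satisfies $\rho(C)<1$, and induction gives the classical formula $X_k=X_*(I+C^N)(I-C^N)^{-1}$. In particular, the iteration is meaningful, $X_k\to X_*$, and $Q=2X_*C(I-C^2)^{-1}$. For $k\geq1$ it follows that
\begin{equation}\label{eqn:series}
X_k-X_*=Q\,\varphi_N(C)=Q\sum_{\nu=1}^\infty D_{\nu N},
\end{equation}
where
$$\varphi_N(z)\equiv\frac{z^{N-1}(1-z^2)}{1-z^N},\qquad D_j\equiv C^{j-1}-C^{j+1}.$$
Moreover, $L(x)=X_*(I-C^2)^{-1}(I-2xC+C^2)$, so that
\begin{align}
F(\theta)&=f_\theta(C),\qquad f_\theta(z)\equiv\frac{2z\sin\theta}{1-2z\cos\theta+z^2}=2\sum_{j\geq1}z^j\sin j\theta,\label{eqn:F}\\
H(\theta)&=C+C^2\cos\theta-\sum_{j\geq2}D_j\cos j\theta.\label{eqn:Hser}
\end{align}
The series (\ref{eqn:Hser}) is even in $\theta$ and vanishes at $0$ and $\pi$. Its mean value is $C$, and its average over the $N$ points $2\pi l/N$ is $C-\sum_{\nu\geq1}D_{\nu N}$. Thus
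\begin{equation}\label{eqn:quad}
X_k-X_*=Q\Bigl(\frac1\pi\int_0^\pi H(\theta)\,d\theta-\frac2N\sum_{l=1}^{N/2-1}H(2\pi l/N)\Bigr),\quad k\geq1.
\end{equation}

Now let $0$ be a semisimple eigenvalue of $M$. The kernel and the range of $M$ are complementary and invariant under $A$ and $X_0$. On the range the above applies. On the kernel we have $X_k=X_0/N$, $X_*=0$, $Q=X_0/2$ and $H(\theta)=(1+\cos\theta)I$, so both sides of (\ref{eqn:quad}) equal $X_0/N$. Hence the iteration again converges to a square root of $A$, and (\ref{eqn:quad}) remains true.

The next lemma connects the familiar spectral condition with (\ref{eqn:H}).

\medskip
\begin{lemma}\label{lem:iff}
For $X_0$ as in (\ref{eqn:it1}) the following are equivalent:
\begin{itemize}
\item[(a)] The iteration (\ref{eqn:it1})--(\ref{eqn:it2}) is meaningful and converges.
\item[(b)] $M$ has no negative real eigenvalue, and $0$ is at most a semisimple eigenvalue.
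\item[(c)] Condition (\ref{eqn:H}) holds for some $\gamma\geq0$ and $\kappa>0$.
\end{itemize}
In this case one can choose $\gamma>0$ if and only if $A$ is invertible.
\end{lemma}

\medskip
\begin{proof}
We have just seen that (b) implies (a). If (a) holds, then $X_k=X_0r_k(M)$, where $r_0=1$ and $r_{k+1}(z)=\frac12(r_k(z)+z/r_k(z))$. For an eigenvalue $z<0$ the real numbers $r_k(z)$ would converge to a solution of $r^2=z$, which is impossible. Next, $r_k(0)=2^{-k}$ and $r_{k+1}'(0)=\frac12(r_k'(0)+2^k)$, so $r_k'(0)\to\infty$. This excludes a nontrivial Jordan block at $0$, and (b) follows.

The matrix $L(x)$ is invertible on $(-1,1)$ exactly when $M$ has no negative real eigenvalue, and $L(-1)=X_0$ is invertible. As $x\to1$, the norm $\|L(x)^{-1}\|$ has the exact order $(1-x)^{-d}$, where $d$ is the size of the largest Jordan block of $M$ at $0$, and $d=0$ for invertible $A$. So a suitable $\kappa$ exists exactly when $d\leq1$, and a suitable $\gamma>0$ exactly when $d=0$.
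\end{proof}

\section{A convergence theorem for the iteration (\ref{eqn:it1})--(\ref{eqn:it2})}\label{sec:conv}

In this section we assume (\ref{eqn:H}). By Lemma~\ref{lem:iff} we may use (\ref{eqn:quad}), and for $\gamma>0$ also (\ref{eqn:series})--(\ref{eqn:Hser}). The condition enters only through the inequalities
\begin{equation}\label{eqn:FH}
\|H(\theta)\|\leq\kappa,\qquad s\,\|F(\theta)\|\leq1,\qquad 0<\theta<\pi.
\end{equation}

\subsection{Stagnation and the linear phase}
Differentiating the definition of $H$ gives
\begin{equation}\label{eqn:deriv}
H'=(2\cos\theta\,I-H)F,\qquad H''=-2H+\frac{(\cos\theta\,I-2H)H'}{\sin\theta}.
\end{equation}
With $\Lambda\equiv\kappa+2$ we get from (\ref{eqn:FH})
\begin{equation}\label{eqn:derivbd}
\|H'\|\leq\Lambda\|F\|\leq\frac{\kappa\Lambda}{\sin\theta},\qquad
\|H''\|\leq\frac{2\kappa+(1+2\kappa)\kappa\Lambda}{\sin^2\theta}\leq\frac{2\kappa\Lambda^2}{\sin^2\theta}.
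\end{equation}

\medskip
\begin{lemma}\label{lem:linear}
For $k\geq1$ we have $\|X_*-X_k\|\leq\min\{2\kappa t_0,\,8\kappa\Lambda t_0/N\}$. If $\gamma>0$, then also $\|X_*-X_k\|\leq4t_0/(\pi s)$.
\end{lemma}

\medskip
\begin{proof}
Let $E$ be the matrix in parentheses in (\ref{eqn:quad}). Clearly $\|E\|\leq2\kappa$. If $\gamma>0$, then $\|H(\theta)\|\leq\sin\theta/s$, and therefore
$$s\|E\|\leq\frac2\pi+\frac2N\cot\frac\pi N\leq\frac4\pi.$$

Let $\ell$ be the largest odd integer with $\ell\leq\Lambda$, so that $\ell\geq\Lambda/3$. If $\ell\geq N/2$, then $\|E\|\leq2\kappa\leq4\kappa\Lambda/N$. Otherwise put $h=2\pi/N$ and $a=\ell h/2<\pi/2$, and consider
$$\pi E=\int_0^\pi H(\theta)\,d\theta-h\sum_{l=1}^{N/2-1}H(lh).$$
Each of the intervals $(0,a)$ and $(\pi-a,\pi)$ contains $(\ell-1)/2$ nodes and contributes at most $2\kappa a$ in norm. On $[a,\pi-a]$ the sum is the composite midpoint rule, whose Peano kernel is bounded by $h^2/8$. By (\ref{eqn:derivbd}) its error is at most $\frac{h^2}{8}\cdot2\kappa\Lambda^2\cdot2\cot a\leq h\kappa\Lambda^2/\ell$. Altogether,
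$$\|E\|\leq\frac{2\kappa}{N}\Bigl(2\ell+\frac{\Lambda^2}{\ell}\Bigr)\leq\frac{22}{3}\,\frac{\kappa\Lambda}{N},$$
since the expression in parentheses is convex in $\ell\in[\Lambda/3,\Lambda]$.
\end{proof}

\subsection{The quadratic phase}
Now let $\gamma>0$. We want to show that the powers of $C$ decay like $q^j$, with no loss in the exponent and no factor that grows with $j$ or $n$. By (\ref{eqn:F}), the second inequality in (\ref{eqn:FH}) says that
\begin{equation}\label{eqn:freq}
\|(I-2xC+C^2)y\|^2\geq4s^2(1-x^2)\|Cy\|^2\quad\mbox{for all $y\in{\mathbb C}^n$}
\end{equation}
and $|x|<1$. For all other real $x$ this inequality is trivial. The key step is to replace the number $x$ by the transition operator of a birth--death chain.

\medskip
\begin{lemma}\label{lem:weights}
Let $\epsilon_0=1$, let $\epsilon_j\in[0,1)$ for $j\geq1$, and let $\epsilon_j=0$ for all large $j$. Define $m_0=1$ and $m_{j+1}(1-\epsilon_{j+1})=m_j(1+\epsilon_j)$ for $j\geq 0$. Then
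\begin{equation}\label{eqn:weights}
\sum_{j\geq0}m_j\,(\epsilon_j^2\cosh^2\eta-s^2)\,\|C^jv\|^2\geq0\quad\mbox{for all $v\in{\mathbb C}^n$.}
\end{equation}
\end{lemma}

\begin{proof}
On the space $\ell^2(m)$ of sequences with weights $m_j$ define
$$(\Xi y)_j\equiv\frac{1+\epsilon_j}{2}\,y_{j+1}+\frac{1-\epsilon_j}{2}\,y_{j-1},\quad j\geq0,$$
where the second term is absent for $j=0$. The operator $\Xi$ is bounded, and it is self-adjoint by the definition of the $m_j$. Inequality (\ref{eqn:freq}) states that a Hermitian matrix polynomial $\Pi_0+x\Pi_1+x^2\Pi_2$ is positive semidefinite for all real $x$. By the spectral theorem, so is $I\otimes\Pi_0+\Xi\otimes\Pi_1+\Xi^2\otimes\Pi_2$. For every sequence $y\in\ell^2(m)\otimes{\mathbb C}^n$ and $u_j\equiv Cy_j$ this means
\begin{equation}\label{eqn:tensor}
\sum_{j\geq0}m_j\|(I+C^2)y_j-2(\Xi u)_j\|^2\geq4s^2\sum_{j\geq0}m_j\bigl(\|u_j\|^2-\|(\Xi u)_j\|^2\bigr).
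\end{equation}

Take $y_j=C^j(I-C^2)^{-1}v$. This sequence is square summable, since $\rho(C)<1$ and $m_j$ is eventually constant. With $u_{-1}\equiv y_0$ we have, for all $j\geq0$,
$$(I+C^2)y_j=u_{j-1}+u_{j+1},\qquad u_{j-1}-u_{j+1}=C^jv.$$
Consequently $(I+C^2)y_j-2(\Xi u)_j=\epsilon_jC^jv$, and
$$\|(\Xi u)_j\|^2=\frac{1+\epsilon_j}{2}\|u_{j+1}\|^2+\frac{1-\epsilon_j}{2}\|u_{j-1}\|^2-\frac{1-\epsilon_j^2}{4}\|C^jv\|^2.$$
When we multiply by $m_j$ and sum, the first two terms on the right add up to $\sum_{j\geq0}m_j\|u_j\|^2$, again by the definition of the $m_j$. Thus (\ref{eqn:tensor}) becomes
$$\sum_{j\geq0}m_j\epsilon_j^2\|C^jv\|^2\geq s^2\sum_{j\geq0}m_j(1-\epsilon_j^2)\|C^jv\|^2,$$
which is (\ref{eqn:weights}).
\end{proof}

\medskip
We use two choices of the numbers $\epsilon_j$. In both of them $b\geq1$ is an integer and $\epsilon_j=0$ for $j\geq b$, so that $m_j=m_b$ for $j\geq b$.

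First let $\epsilon_j=\tanh\eta$ for $1\leq j<b$. Then the corresponding terms in (\ref{eqn:weights}) vanish, the term for $j=0$ is $\|v\|^2$, and $m_b=2q^{-2(b-1)}$. Hence
\begin{equation}\label{eqn:tail1}
\sum_{j\geq b}\|C^jv\|^2\leq\frac{q^{2b-2}}{2s^2}\,\|v\|^2.
\end{equation}

Next let $\epsilon_j=\tanh\eta\,\coth((j+1)\eta)$ for $0\leq j<b$. For these $j$,
$$1+\epsilon_j=\frac{\sinh((j+2)\eta)}{\cosh\eta\,\sinh((j+1)\eta)},\qquad
1-\epsilon_j=\frac{\sinh(j\eta)}{\cosh\eta\,\sinh((j+1)\eta)},$$
which gives $m_j=\sinh^2((j+1)\eta)/s^2$ and $m_j(\epsilon_j^2\cosh^2\eta-s^2)=1$. Since $s^2m_b\geq s^2m_{b-1}=\sinh^2(b\eta)$, we obtain
$\sinh^2(b\eta)\sum_{j\geq b}\|C^jv\|^2\leq\sum_{j<b}\|C^jv\|^2$, and thus
\begin{equation}\label{eqn:tail2}
\sum_{j\geq b}\|C^jv\|^2\leq\frac{1}{\cosh^2(b\eta)}\sum_{j\geq0}\|C^jv\|^2\leq4q^{2b}\sum_{j\geq0}\|C^jv\|^2.
\end{equation}
This also holds for $b=0$.

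\medskip
\begin{lemma}\label{lem:D}
Let $\gamma>0$. Then $\|D_j\|\leq q^{j-2}/s$ for all $j\geq2$. If $\eta<1/7$ and $j\eta\geq1$, then also $\|D_j\|\leq17\kappa\Lambda s\,q^j$.
\end{lemma}

\medskip
\begin{proof}
The first assertion follows from $\|D_jv\|^2\leq2\|C^{j-1}v\|^2+2\|C^{j+1}v\|^2$ and (\ref{eqn:tail1}) with $b=j-1$.

For the second we first show that
\begin{equation}\label{eqn:L2}
\int_0^\pi\|F(\theta)\|^2d\theta\leq\frac{4\kappa}{s}.
\end{equation}
We have $\|F(\theta)\|\leq\min\{1/s,\kappa/\sin\theta\}$. If $\kappa s\geq1$, the integral is at most $\pi/s^2\leq4\kappa/s$. Otherwise let $\sin\theta_0=\kappa s$ with $0<\theta_0<\pi/2$. Then the integral is at most
$$\frac{2\theta_0}{s^2}+2\kappa^2\cot\theta_0=\frac{2\kappa}{s}\Bigl(\frac{\theta_0}{\sin\theta_0}+\cos\theta_0\Bigr)\leq\frac{4\kappa}{s},$$
because $(2-\cos\theta)\sin\theta-\theta$ is increasing on $[0,\pi/2]$.

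Let $v,w$ be unit vectors. We apply Parseval's identity to (\ref{eqn:F}) and to the derivative of (\ref{eqn:Hser}). Together with (\ref{eqn:derivbd}) and (\ref{eqn:L2}) this yields
\begin{equation}\label{eqn:pars}
\sum_{i\geq1}\|C^iv\|^2\leq\frac{2\kappa}{\pi s},\qquad
\sum_{i\geq2}i^2\|D_i^*w\|^2\leq\frac{8\kappa\Lambda^2}{\pi s}.
\end{equation}
Put $p=\lceil1/\eta\rceil$, so that $8\leq p\leq j$. For $2\leq i\leq p-1$ we have $D_j=D_iC^{j-i}$. We multiply by $i$, sum over $i$, and use the Cauchy--Schwarz inequality:
\begin{align*}
\frac{(p-2)(p+1)}{2}\,|w^*D_jv|
&\leq\Bigl(\sum_{i\geq2}i^2\|D_i^*w\|^2\Bigr)^{1/2}\Bigl(\sum_{i\geq j-p}\|C^iCv\|^2\Bigr)^{1/2}\\
&\leq\frac{8\kappa\Lambda}{\pi s}\,q^{j-p}.
\end{align*}
In the last step we have used (\ref{eqn:tail2}) for the vector $Cv$, and (\ref{eqn:pars}). Now $(p-2)(p+1)\geq\frac{27}{32}p^2$, and $q^{-p}=e^{p\eta}\leq e\,(p\eta)^2$ because $1\leq p\eta\leq2$. Since $\eta\leq s$, we arrive at
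$$\|D_j\|\leq\frac{512\,e}{27\pi}\,\kappa\Lambda\,\frac{\eta^2}{s}\,q^j\leq17\kappa\Lambda s\,q^j,$$
as claimed.
\end{proof}

\subsection{The error bounds}
We can now collect the estimates.

\medskip
\begin{theorem}\label{thm:main}
Let $A\in{\mathbb C}^{n\times n}$, let $X_0$ be invertible and commute with $A$, and let $t_0=\|X_1-X_0\|>0$. The iteration (\ref{eqn:it1})--(\ref{eqn:it2}) is meaningful and converges if and only if (\ref{eqn:H}) holds for some $\gamma\geq0$ and $\kappa>0$. Its limit $X_*$ then satisfies $X_*^2=A$. For all such $\gamma$ and $\kappa$, and with $\omega$, $\sigma$ as in (\ref{eqn:rate}), the following hold:
\begin{enumerate}
\item[(1)] For all $k\geq1$,
\begin{equation}\label{eqn:main1}
\|X_*-X_k\|\leq\Psi_k\equiv\min\bigl\{2\kappa t_0,\ 9(\kappa+2)^2\sigma(\omega^{(k)}(t_0))\bigr\}.
\end{equation}
\item[(2)] If $\gamma>0$ and $q=t_0/(\gamma+(t_0^2+\gamma^2)^{1/2})$, then for all $k\geq1$,
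\begin{equation}\label{eqn:main2}
\|X_*-X_k\|\leq\Bigl(1+\frac4\pi\Bigr)\frac{t_0^2}{\gamma}\,q^{2^k-2}.
\end{equation}
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(3)] If $\sigma_{\min}(X_1)\geq(t_0^2+\gamma^2)^{1/2}$ for some $\gamma\geq0$, then (\ref{eqn:H}) holds with this $\gamma$ and $\kappa=2$, and $\|X_*-X_k\|\leq\sigma(\omega^{(k)}(t_0))$ for all $k\geq0$.
\end{enumerate}
\end{theorem}

\medskip
\begin{proof}
The assertions before (1) were shown in Section~\ref{sec:rate}. For $\gamma>0$, the series (\ref{eqn:series}) and Lemma~\ref{lem:D} give
\begin{equation}\label{eqn:geom}
\|X_*-X_k\|\leq\frac{t_0}{s}\,\frac{q^{N-2}}{1-q^N}=\frac{2}{(1-q^2)^2}\,\sigma(\omega^{(k)}(t_0)).
\end{equation}
The number $\delta\equiv s\|X_*-X_k\|/t_0$ therefore satisfies $\delta\leq q^{N-2}+\delta q^N$. By Lemma~\ref{lem:linear} we also have $\delta\leq4/\pi$, and (2) follows.

In (1) the bound $2\kappa t_0$ is contained in Lemma~\ref{lem:linear}. For the other bound we distinguish three cases. If $N\eta\leq1$, which includes $\gamma=0$, we combine Lemma~\ref{lem:linear} with $\sigma(\omega^{(k)}(t_0))\geq t_0/N$. If $\eta\geq1/7$, we use (\ref{eqn:geom}) and $2/(1-q^2)^2<33<9\Lambda^2$. In the remaining case, (\ref{eqn:series}), Lemma~\ref{lem:D} and (\ref{eqn:closed}) yield
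$$\|X_*-X_k\|\leq\frac{17\kappa\Lambda t_0s}{e^{N\eta}-1}=\frac{17}{2}\,\kappa\Lambda\,\sigma(\omega^{(k)}(t_0)).$$

Part (3) is a small variation of the argument in~\cite{Lie16}. Let $t_k=\omega^{(k)}(t_0)$ and $h_k=(t_k^2+\gamma^2)^{1/2}$. Then $\sigma_{\min}(L(x))\geq h_0-t_0|x|$. This implies (\ref{eqn:H}) with $\kappa=2$, since
$$(h_0-t_0|x|)^2-\gamma^2(1-x^2)=(t_0-h_0|x|)^2,\qquad h_0-t_0|x|\geq\tfrac12t_0(1-x^2).$$
The iterates satisfy $X_{k+1}-X_{k+2}=\frac12X_{k+1}^{-1}(X_k-X_{k+1})^2$, and we have $t_{k+1}=t_k^2/(2h_k)$ and $h_{k+1}=h_k-t_{k+1}$. By induction, $\|X_k-X_{k+1}\|\leq t_k$ and $\sigma_{\min}(X_{k+1})\geq h_k$ for all $k\geq0$. Summing the first inequality completes the proof.
\end{proof}

\medskip
Under the assumption of Theorem~\ref{thm:Lie} we have $\sigma_{\min}(X_1)\geq\sigma_{\min}(X_0)-t_0=(t_0^2+\gamma_0^2)^{1/2}$. That theorem is therefore contained in part (3), and the largest $\gamma$ allowed in (\ref{eqn:H}) is at least $\gamma_0$. Parts (1) and (2) do not need this assumption. As their proofs use only (\ref{eqn:FH}), they remain true when $L(x)$ is invertible for $|x|<1$ and the left side of (\ref{eqn:H}) is replaced by $t_0/\|QL(x)^{-1}\|$, which is at least as large.

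If $\gamma>0$, then (\ref{eqn:H}) also holds with $\kappa=t_0/\gamma$, so we may always assume $\gamma\leq t_0/\kappa$. For $\kappa\geq2$, formula (\ref{eqn:closed}) then shows that up to absolute factors $\Psi_k$ behaves as follows:

\smallskip
\begin{center}
\begin{tabular}{l|c|c}
phase & steps & size of $\Psi_k$\\\hline
stagnation & $2^k\leq\kappa$ & $\kappa t_0$\\
linear & $\kappa\leq2^k\leq t_0/\gamma$ & $\kappa^2t_0\,2^{-k}$\\
quadratic & $t_0/\gamma\leq2^k$ & $\kappa^2\gamma\,q^{2^k}$
\end{tabular}
\end{center}

\smallskip\noindent
Stagnation can also be expressed by a single rate of convergence. With $\tau=(1+4/\pi)t_0^2/(\gamma q^2)$, the right side of (\ref{eqn:main2}) equals $\widehat\omega^{(k)}(\tau q)$ for the rate $\widehat\omega(t)=t^2/\tau$ on $(0,\tau)$. When $\gamma\ll t_0$, the starting value $\tau q$ is close to $\tau$, where $\widehat\omega(t)\approx t$.

\section{Sharpness and examples}\label{sec:sharp}

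\subsection{Lower bounds for the worst-case error}
We first explain how a matrix $C$ can be prescribed. Let $t_0>0$, $\gamma\geq0$ and $\kappa>0$ be given, and let $W$ be a square matrix with $\rho(W)<1$ and
\begin{equation}\label{eqn:strict}
s\,\|f_\theta(W)\|<1,\qquad \sin\theta\,\|f_\theta(W)\|<\kappa,\qquad 0\leq\theta\leq\pi.
\end{equation}
For small $\zeta>0$ the matrix $C=W+\zeta I$ is invertible and has the same properties. Put
\begin{equation}\label{eqn:pair}
X_0=\frac{t_0}{2}\,C^{-1}(I+C)^2,\qquad A=\frac{t_0^2}{4}\,C^{-2}(I-C^2)^2.
\end{equation}
Then $Q=t_0I$ and $M^{1/2}=(I-C)(I+C)^{-1}$, so $C$ is the matrix of Section~\ref{sec:rate}. We have $\sigma_{\min}(L(\cos\theta))=t_0\sin\theta/\|f_\theta(C)\|$, and hence (\ref{eqn:H}) holds. By (\ref{eqn:series}),
\begin{equation}\label{eqn:limit}
\|X_*-X_k\|\to t_0\|\varphi_N(W)\|\quad\mbox{as $\zeta\to0$.}
\end{equation}
It remains to find matrices $W$ for which $\|\varphi_N(W)\|$ is large. The first one is a shift with modified end weights.

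\medskip
\begin{lemma}\label{lem:shift}
For $N\geq2$, $s=\sinh\eta>0$ and $q=e^{-\eta}$ there is a nilpotent $W\in{\mathbb R}^{N\times N}$ with $\|f_\theta(W)\|\leq1/s$ for $0\leq\theta\leq\pi$ and $\|\varphi_N(W)\|=q^{N-2}/(2s)$.
\end{lemma}

\medskip
\begin{proof}
Let $\beta=1-q^2=2sq$, let $J$ be the $N\times N$ lower shift matrix, and put
$$W=q\,\Delta J\Delta^{-1},\qquad \Delta={\rm diag}(\beta^{1/2},1,\dots,1,\beta^{-1/2}).$$
Then $\varphi_N(W)=W^{N-1}$ has norm $q^{N-1}/\beta=q^{N-2}/(2s)$. We have to verify (\ref{eqn:freq}) with $W$ in place of $C$, for $|x|<1$. It suffices to consider real vectors $y=\Delta\xi$. Put $\xi_0=\xi_{-1}=0$ and $g_i=\xi_i-2qx\xi_{i-1}+q^2\xi_{i-2}$. Then $(I-2xW+W^2)y=\Delta g$, and (\ref{eqn:freq}) follows from
\begin{equation}\label{eqn:hardy}
\beta\xi_1^2+\sum_{i=2}^{N-1}g_i^2\geq(1-x^2)\Bigl(\beta^2\sum_{i=1}^{N-2}\xi_i^2+\beta\xi_{N-1}^2\Bigr).
\end{equation}
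With $V_i\equiv\xi_i^2-2qx\xi_i\xi_{i-1}+q^2\xi_{i-1}^2$, expanding both sides shows that
$$g_i^2=\bigl(q\xi_i-(1+q^2)x\xi_{i-1}+q\xi_{i-2}\bigr)^2+\beta^2(1-x^2)\xi_{i-1}^2+\beta(V_i-V_{i-1}).$$
We sum over $i=2,\dots,N-1$ and use $V_1=\xi_1^2$ and $V_{N-1}\geq(1-x^2)\xi_{N-1}^2$. This gives (\ref{eqn:hardy}).
\end{proof}

\medskip
The second matrix is needed when $\kappa$ is much smaller than $t_0/\gamma$.

\medskip
\begin{lemma}\label{lem:fejer}
Let $\lambda\geq1/N$, let $m$ be an integer with $N\lambda\leq m\leq N/8$, and put $R=m/(N\lambda)$. Then there is a matrix $W$ with $\rho(W)<1$ such that, for $0\leq\theta\leq\pi$,
$$\|f_\theta(W)\|\leq\frac{12}{\lambda},\qquad \sin\theta\,\|f_\theta(W)\|\leq336R,\qquad
\|\varphi_N(W)\|\geq\frac{8R^2\lambda}{e^{N\lambda}-1}.$$
\end{lemma}

\begin{proof}
Let $r=e^{-\lambda}$, so that $1/(1-r^N)\leq2$. For $l=1,\dots,2m-1$ put
$$\phi_l=\frac{2\pi l}{N},\qquad z_l=re^{{\rm i}\phi_l},\qquad u_l^2=\frac{1}{N\lambda}\Bigl(1-\frac{|l-m|}{m}\Bigr),\quad u_l>0.$$
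Then $\|u\|^2=R\geq1$. We define
$$B={\rm diag}(z_l),\qquad U=\begin{bmatrix}0\\ I\\ u^T\end{bmatrix},\qquad V=\begin{bmatrix}u&I&0\end{bmatrix},\qquad W=UBV.$$
Since $VU=I$, we have $\rho(W)=r$, and $f(W)=Uf(B)V$ for $f=f_\theta$ and $f=\varphi_N$. The nonzero blocks of this matrix are $f(B)$, $f(B)u$, $u^Tf(B)$ and $u^Tf(B)u$.

We estimate them for $f=f_\theta$, using the series in (\ref{eqn:F}). First, $\|f_\theta(B)\|\leq2r/(1-r)\leq2/\lambda$. Next, the discrete Parseval identity gives
$$\|f_\theta(B)u\|^2\leq\frac{1}{N\lambda}\sum_{l=0}^{N-1}|f_\theta(re^{2\pi{\rm i}l/N})|^2
\leq\frac1\lambda\sum_{j=1}^N\Bigl(\frac{2r^j}{1-r^N}\Bigr)^2\leq\frac{8}{\lambda^2},$$
and $u^Tf_\theta(B)$ has the same norm. Finally, $|u^TB^ju|=r^jK_m(2\pi j/N)/(N\lambda)$, where $K_m(\phi)=\sum_{|l|<m}(1-|l|/m)e^{{\rm i}l\phi}\geq0$ is the Fej\'er kernel. The values $K_m(2\pi j/N)$ for $N$ consecutive $j$ sum to $N$. Hence $|u^Tf_\theta(B)u|\leq2/(\lambda(1-r^N))\leq4/\lambda$. Adding the four bounds yields $\|f_\theta(W)\|\leq12/\lambda$.

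If $|1-e^{{\rm i}\theta}|\leq28R\lambda$, then $\sin\theta\leq28R\lambda$, and the second assertion follows from the first. Otherwise we use $|1-z_l|\leq\lambda+4\pi m/N\leq14R\lambda$ to get
$$|1-z_le^{\pm{\rm i}\theta}|\geq\tfrac12|1-e^{{\rm i}\theta}|\geq\tfrac12\sin\theta.$$
The denominator of $f_\theta(z_l)$ is $(1-z_le^{{\rm i}\theta})(1-z_le^{-{\rm i}\theta})$. Thus $\sin\theta\,|f_\theta(z_l)|\leq8$, and $\sin\theta\,\|f_\theta(W)\|\leq8\|U\|\|V\|=8(1+R)\leq16R$.

Since $z_l^N=e^{-N\lambda}$, we have $\varphi_N(z_l)=(z_l^{-1}-z_l)/(e^{N\lambda}-1)$. Taking imaginary parts and using $0<\phi_l<\pi/2$, we obtain
$$(e^{N\lambda}-1)\,|u^T\varphi_N(B)u|\geq2\sum_lu_l^2\sin\phi_l\geq\frac4\pi\sum_lu_l^2\phi_l=\frac4\pi\,R\,\frac{2\pi m}{N}=8R^2\lambda,$$
which proves the last assertion.
\end{proof}

\medskip
\begin{theorem}\label{thm:sharp}
Let $t_0>0$ and an integer $k_0\geq1$ be given.
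\begin{enumerate}
\item[(1)] For all $\gamma>0$ and $0<\varepsilon<1/2$ there are commuting real matrices $A$ and $X_0$ with $\|X_1-X_0\|=t_0$ that satisfy (\ref{eqn:H}) with $\kappa=t_0/\gamma$, such that
$$\|X_*-X_k\|\geq\Bigl(\frac12-\varepsilon\Bigr)\frac{t_0^2}{\gamma}\,q^{2^k-2},\quad k=1,\dots,k_0.$$
\item[(2)] There is an absolute constant $c_0>0$ with the following property. For all $\kappa\geq2$ and $0\leq\gamma\leq t_0/\kappa$ there are commuting complex matrices $A$ and $X_0$ with $\|X_1-X_0\|=t_0$ that satisfy (\ref{eqn:H}), such that
$$\|X_*-X_k\|\geq c_0\Psi_{k+4},\quad k=1,\dots,k_0.$$
\end{enumerate}
\end{theorem}

\medskip
\begin{proof}
Direct sums preserve $t_0$ and (\ref{eqn:H}), so it suffices to treat a single $k$. For (1) we apply Lemma~\ref{lem:shift} with a number slightly larger than $s$. Then (\ref{eqn:strict}) holds, and the claim follows from (\ref{eqn:limit}).

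For (2) note that $\Psi_k$ is nonincreasing in $k$. If $2\leq\kappa\leq800$, take the scalars $A=\gamma^2$ and $X_0=t_0+(t_0^2+\gamma^2)^{1/2}$. Then $X_k=\gamma+\sigma(\omega^{(k)}(t_0))$ and $X_1=(t_0^2+\gamma^2)^{1/2}$. Thus (\ref{eqn:H}) holds by Theorem~\ref{thm:main}(3), and the error is at least $\Psi_k/(9\cdot802^2)$.

If $\kappa>800$ and $N\leq\kappa$, we apply Lemma~\ref{lem:shift} with $2/\kappa$ in place of $s$. Since $s\leq1/\kappa$, condition (\ref{eqn:strict}) holds, and $t_0\|\varphi_N(W)\|\geq e^{-2}\kappa t_0/4\geq e^{-2}\Psi_k/8$.

If $N>\kappa>800$, we apply Lemma~\ref{lem:fejer} with
$$\lambda=\max\{1/N,\,13s\},\qquad m=\lfloor N\lambda\kappa/400\rfloor.$$
Then $1<\kappa/800\leq R\leq\kappa/400$, and $m\leq N/8$ because $\lambda\kappa\leq13$. Hence (\ref{eqn:strict}) holds, and
$$t_0\|\varphi_N(W)\|\geq8\Bigl(\frac{\kappa}{800}\Bigr)^2\frac{t_0\lambda}{e^{N\lambda}-1}.$$
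If $\lambda=1/N$, the last fraction is at least $\sigma(\omega^{(k)}(t_0))/4$. If $\lambda=13s$, then $\lambda\leq16\eta$ because $s<1/800$, and by (\ref{eqn:closed}) the fraction is at least $\sigma(\omega^{(k+4)}(t_0))$. In both cases (\ref{eqn:limit}) completes the proof.
\end{proof}

\medskip
Thus no bound that depends only on $t_0$, $\gamma$ and $k$ can improve (\ref{eqn:main2}) by more than the factor $2+8/\pi<4.6$. In part (1) the error stays within absolute factors of $t_0^2/\gamma$ for all $k\leq k_0$ with $2\leq2^k\leq t_0/\gamma$, so stagnation does occur. Letting $k\to\infty$ in part (1) also shows that the factor $9(\kappa+2)^2$ in (\ref{eqn:main1}) cannot be replaced by a function of $\kappa$ that is smaller than $\kappa^2/4$.

\subsection{Examples}
With $\mu=((1-x)/(1+x))^{1/2}$ we have
$$(1-x^2)^{-1/2}L(x)=\tfrac12\bigl(\mu X_0+(\mu X_0)^{-1}A\bigr).$$
The best $\gamma$ in (\ref{eqn:H}) is therefore the infimum of the smallest singular values of all scaled first Newton steps. For $X_0=\alpha I$ and for $X_0=\alpha A$ with $\alpha>0$ it equals
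$$\gamma(A)\equiv\inf_{\mu>0}\frac{\sigma_{\min}(A+\mu^2I)}{2\mu}.$$
We now revisit three cases from~\cite[Section~4]{Lie16}.

\smallskip
{\em Positive definite matrices.\/} For Hermitian $A$ with eigenvalues $0<\lambda_1\leq\dots\leq\lambda_n$ we get $\gamma(A)=\lambda_1^{1/2}$. Theorem~\ref{thm:main} applies to $X_0=\alpha A$ for every $\alpha>0$, whereas Theorem~\ref{thm:Lie} requires $\lambda_n/\lambda_1\leq3$ for this start.

\smallskip
{\em Frank matrix.\/} Its eigenvalues are real and positive, so $\gamma(A)>0$. Both (\ref{eqn:main1}) and (\ref{eqn:main2}) hold for all $X_0=\alpha I$ and $X_0=\alpha A$ with $\alpha>0$. This includes the starts in~\cite{Lie16} for which Theorem~\ref{thm:Lie} gives no bound.

\smallskip
{\em Jordan block.\/} Let $A$ be the $n\times n$ Jordan block with eigenvalue $1$, where $n\geq2$, and let $X_0=\alpha I$ with a fixed $\alpha\geq1$. Theorem~\ref{thm:Lie} applies, so we may take $\kappa=2$. However,
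$$\gamma_0^2=\alpha^2-\|\alpha^2I-A\|\leq\lambda_{\min}\bigl(\tfrac12(A+A^*)\bigr)=1-\cos\frac{\pi}{n+1}\leq\frac{\pi^2}{2(n+1)^2}.$$
On the other hand, $\|(A+\mu^2I)^{-1}\|\leq\sum_{i=1}^n(1+\mu^2)^{-i}\leq\min\{n,\mu^{-2}\}$, which gives $\gamma(A)\geq1/(2\sqrt n)$. Since $1/(2\alpha)\leq t_0\leq\alpha/2$, the quadratic phase of the bound in Theorem~\ref{thm:Lie} starts after at least $\log_2n-O(1)$ steps. That of (\ref{eqn:main1}) starts after at most $\frac12\log_2n+O(1)$ steps. This is consistent with the experiment in~\cite{Lie16} in which a matrix with such a block converged faster than predicted.

\section{Discussion and outlook}\label{sec:concl}

Pt\'ak's rate governs the iteration (\ref{eqn:it1})--(\ref{eqn:it2}) whenever it converges. Outside the range of Theorem~\ref{thm:Lie} the estimate acquires a factor of order $(\kappa+2)^2$, and it is capped at the stagnation level $2\kappa t_0$. Our proof of this fact does not compare consecutive iterates. It treats all steps at once through the matrices $L(x)$, and Lemma~\ref{lem:weights} relies on the norm being induced by an inner product.

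The results have some limitations. They concern exact arithmetic. The parameters $\gamma$ and $\kappa$ do not involve $X_*$, but their optimal values require minimizing a weighted smallest singular value over an interval, which may cost more than the iteration itself. Any valid lower bound for $\gamma$ and upper bound for $\kappa$ can be used instead. Theorem~\ref{thm:sharp} is a worst-case statement, and it does not say that the bounds are tight for a particular matrix such as the Frank matrix. In its proof the matrix size grows with $k_0$, and the initial matrices (\ref{eqn:pair}) have large norms and are not multiples of the identity.

It would be of interest to determine the worst-case error for fixed $n$, or for $X_0=\alpha I$, and to close the gap between the constants $1/2$ and $1+4/\pi$. Since the best $\gamma$ is invariant under positive scalings of $X_0$, it may also be a useful parameter for iterations that are scaled in every step.

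\begin{thebibliography}{99}

\bibitem{BGKS23} {\sc J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava}, {\em Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math., 23 (2023), pp.~1959--2047.

\bibitem{BleWan16} {\sc D.~P. Blecher and Z.~Wang}, {\em Roots in operator and Banach algebras}, Integral Equations Operator Theory, 85 (2016); arXiv:1510.00306.

\bibitem{Guo10} {\sc C.-H. Guo}, {\em On Newton's method and Halley's method for the principal $p$th root of a matrix}, Linear Algebra Appl., 432 (2010), pp.~1905--1922.

\bibitem{GuoLu18} {\sc C.-H. Guo and D.~Lu}, {\em A study of Schr\"oder's method for the matrix $p$th root using power series expansions}, arXiv:1807.04251, 2018.

\bibitem{HelSjo10} {\sc B.~Helffer and J.~Sj\"ostrand}, {\em From resolvent bounds to semigroup bounds}, arXiv:1001.4171, 2010.

\bibitem{HelSjo21} {\sc B.~Helffer and J.~Sj\"ostrand}, {\em Improving semigroup bounds with resolvent estimates}, Integral Equations Operator Theory, 93 (2021), article~36.

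\bibitem{Hig08} {\sc N.~J. Higham}, {\em Functions of Matrices: Theory and Computation}, SIAM, Philadelphia, 2008.

\bibitem{Ian12} {\sc B.~Iannazzo}, {\em The geometric mean of two matrices from a computational viewpoint}, arXiv:1201.0101.

\bibitem{IanMei11} {\sc B.~Iannazzo and B.~Meini}, {\em Palindromic matrix polynomials, matrix functions and integral representations}, Linear Algebra Appl., 434 (2011), pp.~174--184.

\bibitem{Lie16} {\sc J.~Liesen}, {\em Pt\'ak's nondiscrete induction and its application to matrix iterations}, IMA J. Numer. Anal., 36 (2016); arXiv:1405.2683.

\bibitem{Mei04} {\sc B.~Meini}, {\em The matrix square root from a new functional perspective: Theoretical results and computational issues}, SIAM J. Matrix Anal. Appl., 26 (2004), pp.~362--376.

\bibitem{PotPta84} {\sc F.-A. Potra and V.~Pt\'ak}, {\em Nondiscrete Induction and Iterative Processes}, Pitman, Boston, 1984.

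\bibitem{Pta76} {\sc V.~Pt\'ak}, {\em The rate of convergence of Newton's process}, Numer. Math., 25 (1975/76), pp.~279--285.

\bibitem{Pta77} {\sc V.~Pt\'ak}, {\em What should be a rate of convergence?}, RAIRO Anal. Num\'er., 11 (1977), pp.~279--286.

\bibitem{Wei21} {\sc D.~Wei}, {\em Diffusion and mixing in fluid flow via the resolvent estimate}, Sci. China Math., 64 (2021), pp.~507--518.

\end{thebibliography}

\end{document}
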